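# When is class-conditional classification noise harmless? Logistic regression and normal discriminant analysis for several populations

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62H30, 62F12, 52B15

*Keywords:* Class noise; Misspecified model; Bayes consistency; Spherical design; Reflection group

**Abstract.** Labels corrupted by class-conditional classification noise (CCC-Noise) are often used as though they were correct. For two equally likely normal populations with equal flipping rates, normal discriminant analysis (NDA) and logistic regression (LR) still converge to the Bayes rule, whatever the separation. We ask what other noise is harmless in this sense for $K$ normal populations with a common covariance matrix. For NDA we give a necessary and sufficient condition, valid for all priors and noise matrices. In particular, uniform noise is harmless exactly when the priors are equal and the standardized means form an orthogonal product of spherical 2-designs. With equal priors, every noise that is harmless for LR is harmless for NDA. The converse fails: for means in a plane, uniform noise is then harmless for LR exactly when they form an orbit of a finite reflection group. For affinely independent means and arbitrary priors, either procedure tolerates only uniform noise among equally likely, equidistant populations.

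## 1. Introduction

Training labels in medical diagnosis, remote sensing and image annotation come from imperfect sources, see [1]. Under CCC-Noise, the distribution of the recorded label depends only on the true class. The flipping rates are seldom known, so it matters when they can safely be ignored.

Efron [2] compared LR with NDA for correct labels. The study of NDA with misclassified training samples goes back to Lachenbruch [3] and McLachlan [4]. Bi and Jeske [5] derived the limits of both procedures for two normal populations under CCC-Noise. Their Eq. (9) is the condition for NDA to reach the Bayes error rate, and they noted that equal priors with equal flipping rates suffice for both procedures. From a mean square criterion they concluded that LR tolerates the noise better, especially for close populations. Cannings et al. [6] showed that, with equal flipping rates and unequal priors, two-class NDA is consistent at only one Mahalanobis distance. Ahfock and McLachlan [7], from whom we borrow the word *harmless*, studied LR under a feature-dependent noise. Beck et al. [8] showed that label smoothing leads to Fisher's direction in a two-class Gaussian model.

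For several classes, Zhu et al. [9] proved that uniform noise is the only noise that preserves the Bayes rule of every distribution. Their result concerns the exact noisy posterior. It does not transfer to NDA or LR, whose models are misspecified under noise. Indeed, Long and Servedio [10] constructed discrete distributions on which uniform noise defeats convex losses.

In this paper we ask why the noise in the example of [5] does no harm, which other examples exist, and whether LR has any that NDA lacks. We know of no earlier characterization for more than two populations. The answers depend on the geometry of the means, which is invisible when $K=2$ because any two points are mirror images.

Section 2 describes the limiting classifiers. Section 3 studies harmless noise, first for NDA and then for LR. Section 4 compares the procedures and states what remains open, and Section 5 is a summary.

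## 2. NDA and LR classifiers for several populations under CCC-Noise

Consider $K\ge2$ normal populations with distinct means, a common nonsingular covariance matrix and priors $\pi_k>0$. Let $Y$ be the true label and $\tilde Y$ the recorded one. Both procedures are affine equivariant, so we work in the standard situation

$$X=\Delta\mu_Y+Z,\qquad Z\sim \mathrm{MVN}_d(0,I),\qquad \sum_k\pi_k\mu_k=0 .$$

Here $Z$ is independent of $(Y,\tilde Y)$ and the $\mu_k$ span $\mathbb R^d$. Coordinates orthogonal to the means are omitted, since both limiting rules give them coefficient zero. The $\mu_k$ fix the shape of the configuration and $\Delta>0$ fixes its scale. The Bayes rule selects the largest of the scores

$$L_k(x)=\log\pi_k+\Delta\mu_k'x-\Delta^2|\mu_k|^2/2 .$$

The noise is specified by $\theta_{jk}=P(\tilde Y=k\mid Y=j)$. It is *uniform* if

$$\theta_{jk}=r\delta_{jk}+(1-r)/K,\qquad 0<r<1 .$$

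We assume $q_k=P(\tilde Y=k)>0$ for all $k$, and put

$$m_k=E(\mu_Y\mid\tilde Y=k),\qquad B=\sum_k\pi_k\mu_k\mu_k',\qquad C=B-\sum_kq_km_km_k' .$$

The matrix $C=E\,\mathrm{Cov}(\mu_Y\mid\tilde Y)$ is nonnegative definite. With equal priors and uniform noise, $q_k=1/K$, $m_k=r\mu_k$ and $C=(1-r^2)B$.

The misspecified maximum likelihood estimates converge to the maximizers of the expected log-likelihoods [11]. For NDA the pooled covariance matrix tends to $W=I+\Delta^2C$, and the limiting scores are

$$L_k^{\rm NDA}(x)=\log q_k+\Delta m_k'W^{-1}x-\Delta^2m_k'W^{-1}m_k/2 .\tag{1}$$

For LR the limiting scores $L_k^{\rm LR}(x)=\alpha_k+\beta_k'x$ minimize

$$E\Big[\log\sum_l\exp(\alpha_l+\beta_l'X)-\alpha_{\tilde Y}-\beta_{\tilde Y}'X\Big].\tag{2}$$

Every recorded label has positive conditional probability at every $x$. Hence (2) is strictly convex and coercive, modulo the addition of one affine function to all scores. Writing $p_k=\exp L_k^{\rm LR}/\sum_l\exp L_l^{\rm LR}$, its minimizer is characterized by

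$$E\,p_k(X)=q_k,\qquad E[Xp_k(X)]=\Delta q_km_k .\tag{3}$$

By (3), $\Delta m_k$ is the gradient at $\beta_k$ of the strictly convex function $\xi\mapsto\log E[\exp(\xi'X)/\sum_l\exp L_l^{\rm LR}(X)]$. Therefore

$$\beta_j=\beta_k\ \text{ if }m_j=m_k,\qquad(\beta_j-\beta_k)'(m_j-m_k)>0\ \text{ otherwise}.\tag{4}$$

A procedure is *unbiased at* $\Delta$ if, for almost every $x$, its limiting scores have the Bayes class as their unique maximizer. When no two limiting scores are identical, this says that the asymptotic error rate bias of [5] is zero. The noise is *harmless* for the procedure if the procedure is unbiased at every $\Delta>0$. This excludes coincidences at a single separation, such as the one found in [6].

## 3. Characterization of harmless noise

Populations $j$ and $k$ are *adjacent at* $\Delta$ if, at some $x$, the scores $L_j$ and $L_k$ are equal and exceed all the others. They are *neighbors* if they are adjacent at some $\Delta$. With equal priors, adjacency does not depend on $\Delta$. With affinely independent means, all pairs are adjacent at every $\Delta$.

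Our first lemma is a version of the familiar description of polytopes with the same normal fan by parallel edges, see for example [12].

**Lemma 1.** *The graph of neighbors is connected. For affine scores $L_k^*$, consider the condition*

$$L_j^*-L_k^*=\gamma\,(L_j-L_k)\quad\text{for some }\gamma>0.\tag{5}$$

*If the scores are unbiased at $\Delta$, then (5) holds for each pair adjacent at $\Delta$. If (5) holds for each pair of neighbors, then the scores are unbiased at $\Delta$.*

**Proof.** Near a point where only $L_j$ and $L_k$ are maximal, unbiasedness makes the two affine differences agree in sign almost everywhere. This gives (5).

For the other statements, write

$$\Delta^{-2}L_k(\Delta y)=\ell_k(y,s)=s\log\pi_k+\mu_k'y-|\mu_k|^2/2,\qquad s=\Delta^{-2}.$$

In the half-space $s>0$, each $\ell_k$ is the strict maximum on an open set near $(\mu_k,0)$. Triple ties have codimension at least two, because no three of the points $(\mu_k,|\mu_k|^2)$ are collinear.

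Suppose $\ell_k$ is not maximal at a point $z$. Move along a segment from a generic point of that open set to $z$. The first tie involves $k$ and just one other class $j$. Thus $j$ is a neighbor of $k$ and $\ell_j(z)>\ell_k(z)$. By (5), $k$ does not maximize the scores $L^*$ at the corresponding $x$ either, which proves unbiasedness. For generic $z$, repeating this step leads from any class to the unique maximizer, which proves connectedness. □

The proof also shows that each Bayes region is cut out by the comparisons with its neighbors.

### 3.1. Harmless noise for NDA

**Theorem 1.** *The noise is harmless for NDA if and only if, for each pair of neighbors $j,k$, with $v=\mu_j-\mu_k$, there are $c>0$ and $\lambda\ge0$ such that*

$$m_j-m_k=cv,\qquad Cv=\lambda v,\tag{6}$$

$$\log(q_j/q_k)=c\log(\pi_j/\pi_k),\tag{7}$$

$$v'(m_j+m_k-\mu_j-\mu_k)=2\lambda\log(\pi_j/\pi_k).\tag{8}$$

**Proof.** Suppose the noise is harmless. Neighbors are adjacent on an interval of values of $\Delta$. On this interval the slopes in (5) give $m_j-m_k=\gamma(v+\Delta^2Cv)$. The direction of the left side is fixed, so (6) holds.

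Under (6), the slopes in (5) agree with $\gamma=c/(1+\Delta^2\lambda)$. The intercepts agree exactly when

$$(1+\Delta^2\lambda)\log\frac{q_j}{q_k}-\frac{c\Delta^2}{2}v'(m_j+m_k)=c\log\frac{\pi_j}{\pi_k}-\frac{c\Delta^2}{2}v'(\mu_j+\mu_k).\tag{9}$$

Comparing coefficients gives (7) and (8). Conversely, (6)–(8) imply (5) at every $\Delta$, and Lemma 1 applies. □

We solve these conditions in two settings. The first is typical when there are at least $K-1$ explanatory variables.

**Theorem 2.** *Suppose the means are affinely independent and $P(\tilde Y\ne Y)>0$. The noise is harmless for NDA if and only if the priors are equal, the means are equidistant and the noise is uniform.*

**Proof.** See Appendix A. □

The second setting is uniform noise with arbitrary means. A *spherical 2-design* [13] in a Euclidean space is a finite subset of a sphere about the origin whose uniform distribution has mean zero and covariance a positive multiple of the identity. In dimension one it is a pair $\pm a$. The means form a *product of 2-designs* if they are the points of $A_1\times\dots\times A_s$, where $\mathbb R^d=E_1\oplus\dots\oplus E_s$ is an orthogonal decomposition, $s\ge1$, and $A_i$ is a spherical 2-design in $E_i$.

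**Theorem 3.** *Uniform noise is harmless for NDA if and only if the priors are equal and the means form a product of 2-designs. With equal priors and any other means, NDA is biased for every $\Delta>0$ and every $r\in(0,1)$.*

**Proof.** *Equal priors.* Suppose NDA is unbiased for one pair $(\Delta,r)$. For neighbors $j,k$, the slopes in (5) show that $\mu_j-\mu_k$ is an eigenvector of $W$, and hence of $B$. Then (9) gives $|\mu_j|=|\mu_k|$.

Let $E_1,\dots,E_s$ be the eigenspaces of $B$, and let $A_i$ be the projection of the set of means on $E_i$. Passing to a neighbor changes one component of the mean and preserves the norm of that component. By connectedness, each $A_i$ lies on a sphere about the origin. Moreover, each inequality defining a Bayes region is homogeneous and involves a single $E_i$. Each closed region therefore contains its projections on the $E_i$.

Take any $a_i\in A_i$, and choose $k$ whose closed region contains $a_1+\dots+a_s$. That region contains each $a_i$. Hence the $i$th component of $\mu_k$ maximizes $a'a_i$ over $a\in A_i$, and so it equals $a_i$. The means thus fill the whole product. Their uniform distribution has uniform marginals, with mean zero and scalar covariance $B|_{E_i}$, so each $A_i$ is a 2-design.

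Conversely, in a product of 2-designs all means have the same norm, and the maximizers of $\mu_k'x$ form a product set. Neighbors therefore differ in one factor only, and (6)–(8) hold with $c=r$.

*Harmlessness forces equal priors.* For general priors, $q_k=r\pi_k+(1-r)/K$ and $m_k=g_k\mu_k$, where $g_k=r\pi_k/q_k<1$. By (8), neighbors with equal priors have equal norms.

Now let $j,k$ be neighbors with $\pi_j>\pi_k$. As a function of $\log\pi$, the quantity $\log q$ is strictly convex with derivative $g$. Thus (7) gives $g_k<c<g_j$, and (6) becomes

$$(g_j-c)\mu_j+(c-g_k)\mu_k=0.$$

So the origin lies strictly between $\mu_j$ and $\mu_k$.

Take $\Delta$ so large that every Bayes region has an interior. If $d=1$, every two consecutive means must lie strictly on opposite sides of the origin. Then $K=2$ and Theorem 2 applies. If $d\ge2$, the adjacent pairs are the edges of the polytopal subdivision dual to the Bayes partition [14]. Every edge is a side of a convex polygon in this subdivision. If the priors differ along one side, they differ along a second side, and both sides have the origin in their relative interiors. This is impossible. Since the edge graph is connected, the priors are equal. □

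For $K=2$, Theorem 3 is contained in [3,6].

### 3.2. Harmless noise for LR

Eqs. (3) have no closed-form solution in general, but for close populations NDA nearly solves them.

**Lemma 2.** *As $\Delta\to0$, the coefficients of $L_j^{\rm LR}-L_k^{\rm LR}$ and $L_j^{\rm NDA}-L_k^{\rm NDA}$ differ by $O(\Delta^5)$.*

**Proof.** Let $U=m_{\tilde Y}+C^{1/2}Z^*$, where $Z^*$ is an independent standard normal vector, and let $X^*=\Delta U+Z$. The pair $(X^*,\tilde Y)$ follows the model fitted by NDA. Hence the probabilities $p_k^*$ formed from (1) satisfy (3) exactly, with $X^*$ in place of $X$.

Let $f(x)$ be $p_k^*(x)$ or a coordinate of $xp_k^*(x)$. Its third derivatives are $O(\Delta^2(1+|x|))$. Both $U$ and $\mu_Y$ are independent of $Z$, with mean zero and covariance $B$. A second order Taylor expansion about $Z$ therefore gives $Ef(X)-Ef(X^*)=O(\Delta^5)$. That is, the gradient of (2) at the NDA coefficients is $O(\Delta^5)$.

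Normalize by subtracting the last score from every score. The gradient is smooth in the coefficients and in $\Delta$. At $\Delta=0$ it vanishes at the limit of the NDA coefficients, and the Hessian there is positive definite. By the inverse function theorem, the gradient has a zero within $O(\Delta^5)$ of the NDA coefficients. This zero is the LR limit. □

**Theorem 4.** *Suppose the priors are equal or the means are affinely independent. Every CCC-Noise that is harmless for LR is harmless for NDA.*

**Proof.** Neighbors $j,k$ are adjacent at every $\Delta$. Lemmas 1 and 2 give, coefficient by coefficient,

$$L_j^{\rm NDA}-L_k^{\rm NDA}=\gamma(\Delta)(L_j-L_k)+O(\Delta^5),\qquad\gamma(\Delta)>0 .$$

The slopes yield $(I-\Delta^2C)(m_j-m_k)=\gamma(\Delta)v+O(\Delta^4)$. Thus $m_j-m_k=cv$ with $c\ge0$, and $cCv$ is parallel to $v$. Since $\beta_j\neq\beta_k$ by (5), relation (4) gives $c>0$. Hence (6) holds and $\gamma(\Delta)=c/(1+\Delta^2\lambda)+O(\Delta^4)$.

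The intercepts now give (9) with an error $O(\Delta^4)$. Both sides of (9) are affine in $\Delta^2$, so (9) is exact. This gives (7) and (8), and Theorem 1 applies. □

The next two lemmas give conditions that LR needs and NDA does not. In both, the priors are equal and the noise is uniform.

For means on the unit circle of $\mathbb C$, put $P_l=K^{-1}\sum_k\mu_k^l$. Vandermonde's determinant shows that $P_1,\dots,P_K$ cannot all vanish. Let $n$ be the least positive integer with $P_n\ne0$, and rotate the plane so that $P_n>0$.

**Lemma 3.** *If the means form a 2-design on the unit circle and the noise is harmless for LR for one value of $r$, then $\operatorname{Re}\mu_k^n=P_n$ for every $k$.*

**Proof.** See Appendix B. □

Following Leech [15], points on a sphere are *balanced* if, for all $k$ and $u$, the sum of the $\mu_j$ with $\mu_j'\mu_k=u$ is a multiple of $\mu_k$. Equivalently, they are in equilibrium under every force that depends only on distance. They are *distance invariant* if the number of such $j$ never depends on $k$.

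**Lemma 4.** *Let $d\ge3$, and suppose all two-dimensional faces of the convex hull of the means are triangles. If the noise is harmless for LR for infinitely many $r$, then the means are balanced and distance invariant.*

**Proof.** By Theorems 3 and 4 the means have a common norm, so the pairs of neighbors are the edges of the hull. Lemma 1 shows that the $\alpha_k$ are equal and that $\beta_j-\beta_k$ is a positive multiple of $\mu_j-\mu_k$ on each edge. As in Shephard's indecomposability argument [16], the multiples agree on the sides of a triangle, and chains of triangles connect all edges. We may therefore take $\beta_k=t\mu_k/\Delta$, with $t=t(\Delta,r)>0$.

Fix $r$, and let $\Delta\to\infty$ along a sequence on which $t$ converges in $[0,\infty]$. An infinite limit would make $p_k(X)$ tend to the indicator of $Y=k$, and (3) would give $r=1$. So the limit $t$ is finite, and (3) becomes

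$$\sum_jQ_{jk}=1,\qquad\sum_jQ_{jk}\mu_j=r\mu_k,\qquad\text{where }Q_{jk}=\frac{e^{t\mu_j'\mu_k}}{N_j},\quad N_j=\sum_le^{t\mu_j'\mu_l}.$$

The positive stochastic matrix $Q$ has both $(1,\dots,1)$ and $(N_1,\dots,N_K)$ as left invariant vectors. Hence the $N_j$ are equal, and $\sum_je^{t\mu_j'\mu_k}\mu_j$ is parallel to $\mu_k$.

Different values of $r$ give different values of $t$. A finite real exponential sum with infinitely many real zeros has all its coefficients zero. Apply this to $N_j-N_k$ and to the components of $\sum_je^{t\mu_j'\mu_k}\mu_j$ orthogonal to $\mu_k$. □

**Theorem 5.** *Let the priors be equal and the noise uniform.*

(a) *If the means form an orbit of a finite reflection group, the noise is harmless for LR for every $r$.*

(b) *If $d\le2$ and the noise is harmless for LR for one $r$, the means form such an orbit. That is, they are two points, or the vertices of a regular polygon, or the vertices of an inscribed polygon with two alternating side lengths.*

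(c) *For given $K$ and $d\ge3$, consider configurations whose hulls have only triangular two-dimensional faces. Up to similarity, only finitely many of them make the noise harmless for LR for every $r$. When $d=3$, these are exactly the regular tetrahedron, octahedron and icosahedron.*

**Proof.** (a) Each closed chamber of a finite reflection group contains exactly one point of each orbit [17, Section 1.12]. If $x$ is on no mirror, a mean nearest to $x$ lies in the closed chamber of $x$, since reflection in a separating mirror would bring it nearer. Ties for the Bayes class therefore occur only on mirrors. So the bisector of two neighbors $j,k$ is a mirror, and its reflection $S$ exchanges their means.

The distribution of $(X,\tilde Y)$ is invariant under the group. With the normalization $\sum_lL_l^{\rm LR}=0$, uniqueness gives $L_j^{\rm LR}(x)=L_k^{\rm LR}(Sx)$. The difference $L_j^{\rm LR}-L_k^{\rm LR}$ vanishes on the mirror, so it is a multiple of $L_j-L_k$. The multiple is positive by (4), and Lemma 1 applies.

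(b) By Theorems 3 and 4, the means are two points, a rectangle, or a 2-design on a circle. The first two are reflection orbits. In the last case, rescale to the unit circle. Lemma 3 places the means in

$$\Omega=\{z:|z|=1,\ \operatorname{Re}z^n=P_n\},$$

which is a dihedral orbit with $n$ or $2n$ points. The uniform distributions on $\Omega$ and on the means have the same moments of orders $-n,\dots,n$. Both are supported on $\Omega$, so they coincide by Vandermonde's determinant.

(c) Scale the means to unit length. By Lemma 4, they form a critical point of each polynomial $F_l=\sum_{j,k}(\mu_j'\mu_k)^l$ on the product of $K$ spheres. Each $F_l$ has finitely many critical values there. The values $F_1,\dots,F_{K^2}$ determine the entries of the Gram matrix up to order, which proves finiteness.

For $d=3$ we use Leech's classification [15], in the form stated in [18]: in a balanced configuration on the two-sphere, the stabilizer of each point fixes only the multiples of that point. Each mean therefore lies on a rotation axis of the configuration.

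A cyclic rotation group allows only two means. A dihedral one gives a regular polygon together with its two poles. This is a product of 2-designs only if it is the octahedron.

For the tetrahedral, octahedral and icosahedral groups, count the means at minimal distance from a given mean. The count is the same for all means, is at most five, and is divisible by the order of the axis through the mean. The only mixture of orders this allows is two with four. That mixture is the octahedron together with the cuboctahedron, where the counts are four and two, so it is excluded. There remain the five regular solids, the cuboctahedron and the icosidodecahedron. Only the three stated solids have all faces triangular, and (a) applies to them. □

## 4. Comparison and discussion

A regular simplex is an orbit of a reflection group. Theorems 2, 4 and 5(a) therefore give a complete answer for affinely independent means.

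**Corollary 1.** *Suppose the means are affinely independent and $P(\tilde Y\neq Y)>0$. The following are equivalent:*

(i) *the noise is harmless for NDA;*

(ii) *the noise is harmless for LR;*

(iii) *the priors are equal, all pairwise Mahalanobis distances are equal, and the noise is uniform.*

In particular, the example of Bi and Jeske is the only one for two populations. For three populations whose means form a triangle that is not equilateral, no noise is harmless for either procedure.

With affinely dependent means the procedures differ. Table 1 lists examples.

**Table 1.** Is uniform noise harmless for every $r$? The priors are equal.

| Standardized means | NDA | LR |
|---|---|---|
| Three or more points on a line | No | No |
| Regular polygon, regular simplex or rectangular box | Yes | Yes |
| Equilateral triangle and square on one circle (seven distinct points) | Yes | No |
| Equilateral triangles on the unit sphere at heights $\pm1/\sqrt3$, twisted by an angle in $(0,\pi/3)$ | Yes | No |

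The last two rows are 2-designs. The third is not a dihedral orbit, since it has an odd number of points and is not a regular polygon. The fourth has triangular faces and is not a regular octahedron. The difference arises because the NDA limit uses only two moments of the means, whereas the LR limit depends on the higher ones as well.

The bias can be large. For equally likely populations on a line with unit spacing, (1) shows that uniform noise multiplies every cut point of NDA by $r$. As $\Delta\to\infty$, every population with $|\mu_k|>r/\{2(1-r)\}$, except the two outermost, is misclassified with probability tending to one. For any fixed $r<1$, large $K$ and $\Delta$ thus bring the limiting error rate of NDA close to one, while the Bayes error rate is close to zero.

Theorem 1 also has solutions with unequal priors and nonuniform noise. Index three populations by their means $-1,0,1$, and take $\pi\propto(y^2,1,y^2)$ and $q\propto(y,1,y)$. For $k=\pm1$ let

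$$P(Y=k,\tilde Y=k)=P(Y=0,\tilde Y=k)=q_1/2,$$

and record all other observations as $0$. For $0.6\le y\le0.7$ this is a valid noise, and the outer populations are not neighbors. Conditions (6) and (7) hold with $c=1/2$, and (8) reads $(16\pi_1-4q_1)\log(1/y)=1$. The left side exceeds one at $y=0.6$ and is below one at $y=0.7$. Some intermediate $y$ therefore gives a noise that is harmless for NDA.

Under uniform noise, (2) is also the expected loss of LR trained on correct labels with label smoothing. Theorem 5 thus describes when label smoothing leaves the Bayes regions in place.

Our results concern bias only, so they do not contradict the mean square comparison of [5], which includes variance. Lemma 2 quantifies the observation in [5] that the two limits nearly agree for close populations.

Two questions remain open. We have not proved Theorem 4 when the priors are unequal and the means are affinely dependent. Our classification for LR is also incomplete for affinely dependent means when the noise is nonuniform or $d\ge3$.

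Reflection groups cannot be the whole answer in every dimension. Take thirteen equally likely populations with $\mu_k=(\omega^k,\omega^{3k},\omega^{9k})\in\mathbb C^3$, where $\omega=e^{2\pi i/13}$. The maps $k\mapsto k+1$, $k\mapsto3k$ and $k\mapsto-k$ act by isometries, and the last two together fix only the real multiples of $\mu_0$. Uniqueness and (4) give equal intercepts and $\beta_k=t\mu_k$ with $t>0$, so uniform noise is harmless for LR. A reflection orbit of prime size spanning $\mathbb R^6$ would come from an irreducible group of rank six, and none of these has order divisible by 13 [17].

## 5. Summary

We have determined all CCC-Noise that NDA can ignore at every separation of several normal populations. For uniform noise, the condition is that the priors be equal and the means form a product of spherical 2-designs.

With equal priors, LR can ignore no noise that NDA cannot, and the inclusion is strict. In the plane, uniform noise is harmless for LR only on reflection orbits. For affinely independent means the two procedures have the same harmless noise, namely uniform noise on equally likely, equidistant populations.

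## Appendix A. Proof of Theorem 2

For an equally weighted regular simplex, $B$ is scalar and the norms are equal. Uniform noise then satisfies (6)–(8) with $c=r$.

Conversely, suppose the noise is harmless. All pairs are neighbors. Two sides of any triangle of means are linearly independent, so $c$ and $\lambda$ in (6) are the same for all pairs. Thus $C=\lambda I$, $q_k\propto\pi_k^c$, and $m_k-c\mu_k$ does not depend on $k$.

The barycentric coordinates of $m_k$ are the probabilities $P(Y=j\mid\tilde Y=k)$. They must therefore have the form $c\delta_{jk}+a_j$, with $a_j\ge0$ and $\sum a_j=1-c$. Since noise is present, $0<c<1$. Put

$$w_j=\frac{a_j}{1-c},\qquad\nu_k=\mu_k-\sum_jw_j\mu_j,\qquad\rho_k=w_k+cq_k>0 .$$

Then $\pi_k=cq_k+(1-c)w_k$ and $E(\nu_Y\mid\tilde Y=k)=c\nu_k$. It follows that

$$C=\sum_k(\pi_k-c^2q_k)\nu_k\nu_k'=(1-c)\sum_k\rho_k\nu_k\nu_k' .\tag{A.1}$$

Let $\pi_1$ be the largest prior and $\pi_2$ the smallest. We show that $\Lambda=\log(\pi_1/\pi_2)>0$ is impossible.

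*The case $K=2$.* Scale so that $\mu_1-\mu_2=2$, and let $l=\Lambda/2$. Then

$$\mu_1+\mu_2=-2\tanh l,\qquad m_1+m_2=-2c\tanh(cl),\qquad\lambda=\operatorname{sech}^2l-c^2\operatorname{sech}^2(cl) .$$

Condition (8) becomes $G(l)=cG(cl)$, where $G(x)=\tanh x-x\operatorname{sech}^2x$. But $G(0)=0$ and $G'(x)=2x\operatorname{sech}^2x\tanh x>0$ for $x>0$. This contradicts $c<1$.

*The case $K\ge3$.* Scale so that $\lambda=1-c$. By (A.1), $\sum\rho_k\nu_k\nu_k'=I$. The Gram matrix of the vectors $\sqrt{\rho_k}\,\nu_k$ is then the orthogonal projection whose kernel is spanned by $(w_k/\sqrt{\rho_k})_k$. In particular,

$$|\nu_k|^2=\frac1{\rho_k}-\frac{(w_k/\rho_k)^2}{\sum_jw_j^2/\rho_j}.$$

Both $q_k$ and $w_k/q_k$ increase with $\pi_k$, and hence so do $\rho_k$ and $w_k/\rho_k$. Condition (8) gives

$$2\Lambda=|\nu_2|^2-|\nu_1|^2\ge1/\rho_2-1/\rho_1 .$$

Let $R=\rho_1/\rho_2$ and $u=(1+c)\Lambda/2$. Since $\rho_1+2\rho_2\le\sum\rho_k=1+c$, we obtain

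$$4u\ge R+1-2/R .\tag{A.2}$$

On the other hand, with $\kappa=c^2q_2/\pi_2\in[c^2,1)$,

$$R=\frac{e^\Lambda-\kappa e^{c\Lambda}}{1-\kappa}\ge\frac{e^\Lambda-c^2e^{c\Lambda}}{1-c^2}=\sum_{i\ge0}\frac{1-c^{i+2}}{1-c^2}\frac{\Lambda^i}{i!}\ge\sum_{i\ge0}\frac{i+2}{2}\frac{u^i}{i!}.$$

The last step is Jensen's inequality for the average of $x^{i+1}$ over $[c,1]$. Thus $R\ge1+s$, where $s=\frac32u+u^2+\frac13u^3$. The right side of (A.2) increases with $R$, so $s(s+3)\le4u(s+1)$. However,

$$s(s+3)-4u(s+1)=u\left(\tfrac12-\tfrac34u+\tfrac23u^3\right)+\tfrac23u^5+\tfrac19u^6>0,$$

because $\frac14+\frac14+\frac23u^3\ge3u/24^{1/3}>\frac34u$. This is a contradiction.

The priors are therefore equal, and $q_k=w_k=1/K$. Hence $\theta_{jk}=c\delta_{jk}+(1-c)/K$. The Gram matrix of the means is proportional to $(\delta_{jk}-1/K)$, so the means are equidistant. □

## Appendix B. Proof of Lemma 3

Fix $r$ and let $\Delta\to0$. The symbols $c_1,\dots,c_4$ denote scalars that may depend on $\Delta$ but not on $k$.

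By Lemma 1 the LR intercepts are equal, so we may write $L_k^{\rm LR}(x)=\Delta b_k'x$ with $\sum b_k=0$. Lemma 2 gives $b_k\to r\mu_k$. Decompose

$$b_k=t\mu_k+\zeta_k,\qquad\sum_k\mu_k'\zeta_k=0,$$

so that $t\to r$ and $\zeta\to0$.

*Linearizing the score equations.* For any slopes $\Delta b$ summing to zero, with zero intercepts, define

$$A_k(b)=\Delta^{-2}\{KEp_k(X)-1\},\qquad M_k(b)=\Delta^{-1}KE[Xp_k(X)].$$

Taylor's formula and $EX=0$ show that these functions of $(b,\Delta)$ extend smoothly to $\Delta=0$. Their values there are $\frac12(|b_k|^2-K^{-1}\sum_l|b_l|^2)$ and $b_k$, respectively. At the LR limit, (3) says that $A_k=0$ and $M_k=r\mu_k$. Hence

$$A_k(t\mu)=-r\mu_k'\zeta_k+o(|\zeta|),\qquad M_k(t\mu)=r\mu_k-\zeta_k+o(|\zeta|).\tag{B.1}$$

*Evaluating the left sides.* Put

$$N(y)=\frac1K\sum_je^{\mu_j'y},\qquad H(y)=\frac{N(y)}{N(ty)},\qquad\Psi(\eta)=EH(\eta+\Delta Z).$$

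The density of $X$ relative to that of $Z$ is $e^{-\Delta^2/2}N(\Delta x)$. At $b=t\mu$ we have $Kp_k(x)=e^{\Delta t\mu_k'x}/N(\Delta tx)$. Completing the square, with $\eta_k=\Delta^2t\mu_k$ and $\kappa=e^{\Delta^2(t^2-1)/2}$, gives

$$1+\Delta^2A_k(t\mu)=\kappa\Psi(\eta_k),\qquad M_k(t\mu)=\kappa\{t\mu_k\Psi(\eta_k)+\nabla\Psi(\eta_k)\}.\tag{B.2}$$

In complex notation,

$$N(y)=\sum_{i,j\ge0}\frac{P_{j-i}}{2^{i+j}\,i!\,j!}\,y^i\bar y^j .$$

This series contains only radial monomials, for which $i=j$, and monomials with $|i-j|\ge n$. Its nonradial part of lowest degree is

$$h(y)=\frac{P_n}{2^{n-1}n!}\operatorname{Re}y^n .$$

A product of two of its nonradial monomials has degree at least $2n$. The Taylor polynomial of $H$ of degree $2n-1$ therefore contains only the same two kinds of monomials, and its lowest nonradial part is $(1-t^n)h$.

Every partial derivative of $N$ is bounded in absolute value by $N$, and $1\le N(y)\le e^{|y|}$. So the Taylor remainder of $H$ has gradient $O(|y|^{2n-1}e^{|y|})$, uniformly for $t\in[0,1]$. Also,

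$$E(\eta+\Delta Z)^i(\bar\eta+\Delta\bar Z)^j=\sum_l\binom il\binom jl\,l!\,(2\Delta^2)^l\,\eta^{i-l}\bar\eta^{j-l},$$

so Gaussian averaging preserves $i-j$ and leaves $h$ unchanged. Consequently, for $|\eta|\le\Delta^2$,

$$\Psi(\eta)=\Psi_0(|\eta|^2)+(1-t^n)h(\eta)+D(\eta),\qquad D(0)=0,\quad|\nabla D|=O(\Delta^{2n-1}),$$

where $\Psi_0$ is a polynomial depending on $\Delta$. Set $\varepsilon=(1-r^n)r^{n-1}\Delta^{2n-2}>0$. Substitution in (B.2) yields

$$A_k(t\mu)=c_1+r\varepsilon h(\mu_k)+o(\varepsilon),\qquad M_k(t\mu)=c_2\mu_k+\varepsilon\nabla h(\mu_k)+o(\varepsilon).$$

*Comparing the two equations.* Together with (B.1), this gives

$$\mu_k'\zeta_k+\varepsilon h(\mu_k)=c_3+o(\varepsilon+|\zeta|),\tag{B.3}$$

$$\zeta_k+\varepsilon\nabla h(\mu_k)=c_4\mu_k+o(\varepsilon+|\zeta|).\tag{B.4}$$

Multiply (B.4) by $\zeta_k'$ and sum over $k$. The term in $c_4$ vanishes, so $|\zeta|=O(\varepsilon)$.

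Next multiply (B.4) by $\mu_k'$, use Euler's identity $\mu_k'\nabla h(\mu_k)=nh(\mu_k)$, and subtract (B.3). We obtain

$$(n-1)\varepsilon h(\mu_k)=c_4-c_3+o(\varepsilon).$$

Since $n\ge3$ for a 2-design, $h(\mu_j)-h(\mu_k)=o(1)$ for all $j,k$. These differences do not depend on $\Delta$, so they are zero. Thus $\operatorname{Re}\mu_k^n$ is constant in $k$ and equals its average $P_n$. □
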